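\documentclass[11pt,letterpaper]{article}

\usepackage[colorlinks]{hyperref}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\mathrm{Pa}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\hSc}{\widehat{\mathcal{S}}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\rmax}{\rho_{\max}}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of High-Dimensional Poisson Structural\\[3pt] Equation Model Recovery via $\ell_1$-Regularized Regression}

\vspace*{.15in}
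Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Park and Park that the Moments Ratio Scoring (MRS) algorithm recovers a Poisson structural equation model with $p$ nodes and maximum indegree $d$ from $n=\Omega(d^2\log^9p)$ samples. The key observation is that the Poisson loss and its gradient share one nonnegative Taylor remainder. As a result, a single inequality controls the estimation error, the selected support and the scores. The proof consists of one deterministic lemma and one application of Hoeffding's inequality, and it keeps the original range of regularization parameters and the original signal strength. Two of the original assumptions have to be restated: we show by three-node examples that the theorem is false if either is read literally.
\end{abstract}

\section{Introduction}

Directed acyclic graphical (DAG) models describe how each variable in a system is generated from the others. Observational data usually determine the graph only up to Markov equivalence, but for count data more is possible. A Poisson variable has variance equal to its mean, and an omitted parent shows up as excess variance. \cite{PR15} use this fact to identify Poisson DAG models, and \cite{PR18} prove a high-dimensional guarantee that depends on the degree of the moralized graph.

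In this paper, we consider Poisson structural equation models (SEMs), in which each rate is log-linear in the parents. For these models, Park and Park~\cite{PP} introduce the Moments Ratio Scoring (MRS) algorithm. Their main result~\cite[Theorem 3.5]{PP} gives the sample bound $n=\Omega(d^2\log^9p)$ when $p>n$, where $p$ is the number of nodes and $d$ is the maximum indegree. Later works study other estimators. \cite{ZHZW} recover the graph layer by layer, and \cite{DLA} analyze a global penalized likelihood when $p$ is at most about $n^{1/4}$. We know of no other proof of the guarantee for MRS.

The proof in~\cite{PP} takes six lemmas and three propositions. For the parents, it follows the primal-dual witness scheme of~\cite{W09,RWL,YRAL}, general forms of which appear in~\cite{LST,LSRC}. This scheme bounds the estimation error by perturbing the Hessian, and then bounds the remainder of the gradient through third derivatives. For the ordering, \cite{PP} add a separate analysis of three error terms, one of which calls for concentration of a function fitted to the data.

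Our objective is to remove most of this work. Suppose that a change of coefficients multiplies a rate $\mu$ by $e^h$, and put
\[
r=\mu\,(e^h-1-h)\ \ge\ 0 .
\]
The Taylor remainder of the loss is the sample mean of $r$, and that of its $k$th partial derivative is the sample mean of $rX_k$. Since $r$ is nonnegative, the second is at most the first times the largest count. At a minimizer, the first is small simply because the objective has not increased. The same calculation shows that $h$ is small at every observation. Hence, each fitted rate is within a factor close to one of its target, and the scores need no further probabilistic analysis.

Several ingredients are borrowed. The algorithm and the moments ratio are those of~\cite{PP}. We still solve the problem on the target support and then check the other coordinates, as in~\cite{W09}, and we locate the minimizer by the convexity argument of~\cite{RBLZ,RWL}. Multiplicative control of the curvature is the idea behind the self-concordant analysis of~\cite{Bach}; see also~\cite{HZ} for arguments based on the Bregman divergence and~\cite{JXX} for Poisson regression. Like~\cite{DLA}, we state assumptions in terms of possibly misspecified working means, and we account for the tails that truncation discards.

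\subsection{Our Contributions}

\begin{itemize}
\item We prove the recovery theorem from two lemmas. The proof uses no third derivative, no Hessian perturbation and no maximum eigenvalue bound, and its only probabilistic step is the concentration of one Gram matrix.
\item We keep the sample bound, the range of regularization parameters and the signal strength condition of~\cite{PP}, with their numerical constants. The proof also handles the unpenalized intercept and graphs with several orderings.
\item We show that the statement in~\cite{PP} is false as printed. Its moments ratio assumption has to be read as in its proof, and its incoherence assumption has to account for the intercept.
\end{itemize}

We point out that the constant in our sample bound depends on a regularity parameter $K$ of the model. The proof in~\cite{PP} tacitly works in the case $K=2$. There, and for any bounded $K$, our constant is free of $p$ and $d$. We do not claim uniformity in $K$.

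Section~\ref{SecModel} sets up the model. Section~\ref{SecAlg} recalls the algorithm and states the assumptions, the theorem and the counterexamples. Section~\ref{SecFuture} lists open questions, and the appendices contain the proofs.

\section{Poisson DAG Models}\label{SecModel}

We first fix the notation, and then define the population quantities that the algorithm estimates.

\subsection{Problem Set-up and Notations}

Let $G$ be a DAG on $V=\{1,\dots,p\}$ with parent sets $\pa(j)$ and maximum indegree $d\ge1$. An \emph{ordering} lists the nodes so that parents precede their children. We call a pair $(j,S)$ \emph{admissible} if $S$ is an initial segment of some ordering, possibly empty, and $j\in V\setminus S$. Note that $S$ is such a segment exactly when it contains the parents of all its members.

We observe $n$ independent copies of $X=(X_1,\dots,X_p)$, and write $\En$ for the average over these observations. We put $X_0=1$, so that an intercept is the coefficient with index $0$. For a vector $\beta$ indexed by a subset of $V\cup\{0\}$, we write $\langle\beta,X\rangle=\sum_k\beta_kX_k$, and we pad such vectors with zeros when needed.

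\subsection{Poisson SEM and its Moments Ratio}

In a Poisson SEM, the law of $X$ factorizes along $G$, and
\[
X_j\mid X_{\pa(j)}\sim\Poi(g_j),\qquad g_j=\exp\Big(\theta_j+\sum_{k\in\pa(j)}\theta_{jk}X_k\Big),\qquad\theta_{jk}\ne0 .
\]
For an admissible pair $(j,S)$, the Poisson regression of $X_j$ on $X_S$ has the loss
\[
\ell(\beta)=\En\big[e^{\langle\beta,X\rangle}-X_j\langle\beta,X\rangle\big],\qquad\beta\in\R^{S\cup\{0\}} .
\]
Its target $\beta^*$ is the stationary point of $\E\ell$, which is presumed to exist, as in~\cite{PP}. In other words, the \emph{working mean} $\mu=\mu_{j,S}=e^{\langle\beta^*,X\rangle}$ is determined by
\begin{equation}\label{eq:normal}
\E[(X_j-\mu)X_k]=0\qquad\text{for all }k\in S\cup\{0\}.
\end{equation}
The \emph{moments ratio} of the pair is $\Sc(j,S)=\E X_j^2/\E[\mu+\mu^2]$. If $\pa(j)\subseteq S$, then $X_j\mid X_S\sim\Poi(g_j)$, because $S$ contains no descendant of $j$. Therefore,
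\begin{equation}\label{eq:one}
\pa(j)\subseteq S\quad\Longrightarrow\quad\mu_{j,S}=g_j\quad\text{and}\quad\Sc(j,S)=1 .
\end{equation}
If $S$ misses a parent of $j$, the working mean need not equal $\E(X_j\mid X_S)$.

\section{Algorithm}\label{SecAlg}

The MRS algorithm~\cite{PP} starts from $S=\emptyset$ and repeats the following two steps until $S=V$. Its output is denoted by $\widehat G$.
\begin{enumerate}
\item For each $j\notin S$, compute
\begin{equation}\label{eq:lasso}
\widehat\beta=\arg\min_{\beta}\Big\{\ell(\beta)+\lambda_j\sum_{k\in S}|\beta_k|\Big\},\qquad
\widehat\mu=e^{\langle\widehat\beta,X\rangle},\qquad
\hSc(j,S)=\frac{\En X_j^2}{\En[\widehat\mu+\widehat\mu^2]} .
\end{equation}
\item Choose a node $j$ with the smallest score, give it the parents $\{k\in S:\widehat\beta_k\neq0\}$, and add it to $S$.
\end{enumerate}

\subsection{Theoretical Guarantees}

\subsubsection{Assumptions}

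For an admissible pair $(j,S)$, define the target support and the Hessian $Q=\nabla^2\ell(\beta^*)$ by
\[
T=\{0\}\cup\{k\in S:\beta^*_k\ne0\},\qquad Q_{kl}=\En[\mu X_kX_l].
\]
Fix constants $\rmin,\rmax,M_{\min}>0$, $\alpha\in(0,1]$ and $C_x>2$, and put
\[
L=C_x\log\max\{n,p\}>1 .
\]
Each of the following assumptions is made for all admissible pairs.

\begin{assumption}[Dependence]\label{A1}
$\lambda_{\min}(Q_{TT})\ge\rmin$ and $\lambda_{\max}\big(\En[X_{\pa(j)}X_{\pa(j)}^\top]\big)\le\rmax$.
\end{assumption}

\begin{assumption}[Incoherence]\label{A2}
For $t\in S\setminus T$, the vector $a=Q_{TT}^{-1}Q_{Tt}$ satisfies $\sum_{k\ne0}|a_k|\le1-\alpha$.
\end{assumption}

\begin{assumption}[Bounded Sample]\label{A3}
At every observation, $X_j<L$ and $\mu_{j,S}<L$.
\end{assumption}

\begin{assumption}[Moments Ratio]\label{A4}
If $\pa(j)\not\subseteq S$, then $\Sc(j,S)>1+M_{\min}$.
\end{assumption}

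The first three assumptions concern the sample, so they define an event, which we denote by $\A$. The four assumptions are those of~\cite{PP}, made precise in the following ways.
\begin{itemize}
\item[(i)] In~\cite{PP}, Assumption~\ref{A4} is printed with $\E(X_j\mid X_S)$ in place of $\mu_{j,S}$. Their Appendix D sets this symbol equal to $\mu_{j,S}$, and we follow that convention. The restriction to $\pa(j)\not\subseteq S$ is forced by~\eqref{eq:one}.
\item[(ii)] In~\cite{PP}, the set $T$ omits the intercept, and their Appendix C deletes the intercept from the regression. The algorithm does fit it, so we include it in $T$.
\item[(iii)] Their Appendix D takes the ordering to be unique. We allow several orderings, and then impose the assumptions along each of them. We also include $S=\emptyset$, which the first round uses.
\end{itemize}
Proposition~\ref{PropEx} below shows that the theorem fails without either (i) or (ii).

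To describe the constant in the sample bound, we say that the model is \emph{$K$-regular}, for $K\ge2$, if there are at most $p^K$ distinct working means and every admissible pair satisfies
\[
|T|\le Kd,\qquad\E X_j^4\le KL^4,\qquad\E\mu_{j,S}^4\le KL^4 .
\]
Any model for which these moments are finite is $K$-regular for some $K$ independent of $n$. The proof in~\cite{PP} takes $K=2$ for granted. A unique ordering gives at most $p^2$ pairs, and their Appendices G.2 and G.6 use $|T\setminus\{0\}|\le d$ and apply Hoeffding's inequality as if $X_j$ and $\mu_{j,S}$ were always bounded by $L$. Their star graph example is also $K$-regular with $K$ independent of $p$, although it has $(p-1)!$ orderings.

\subsubsection{Main Result}

\begin{theorem}\label{ThmMain}
Consider a Poisson SEM that satisfies Assumption~\ref{A4}. Suppose that, for all $j\in V$,
\begin{equation}\label{eq:window}
\frac{4\sqrt2\,(2-\alpha)}{\alpha}\,\frac{L^2}{\kappa}\le\lambda_j\le\frac{\alpha\rmin^2}{100(2-\alpha)\rmax\,dL^2},
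\qquad\text{where}\quad
\kappa\ge\frac{400\sqrt2\,(2-\alpha)^2}{\alpha^2}\,\frac{\rmax}{\rmin^2}\,dL^4,
\end{equation}
and that $|\theta_{jk}|\ge10\sqrt d\,\lambda_j/\rmin$ for all $k\in\pa(j)$. Then, for every $\epsilon>0$, there is a constant $C_\epsilon$ such that $n>C_\epsilon\kappa^2\log p$ implies
\[
\P\big(\text{Assumptions \ref{A1}--\ref{A3} hold and }\widehat G\ne G\big)\le\epsilon .
\]
For $K$-regular models, $C_\epsilon$ depends only on $\epsilon$, $K$, $\alpha$, $\rmin$, $\rmax$ and $M_{\min}$.
\end{theorem}

Appendix~\ref{AppParents} proves the recovery of the parents, Appendix~\ref{AppOrder} proves the recovery of an ordering, and Appendix~\ref{AppLemmas} proves the two lemmas. The recovery is unique: each regression that the algorithm runs has one solution, and ties between scores may be broken arbitrarily.

Theorem~\ref{ThmMain} gives $\P(\widehat G=G)\ge\P(\A)-\epsilon$. For $p>n$ and the smallest allowed $\kappa$, the sample bound reads $n=\Omega(d^2\log^9p)$. The maximum eigenvalue bound in Assumption~\ref{A1} is never used, and $\rmax$ enters only through~\eqref{eq:window}.

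\subsubsection{Poisson SEMs with Three Nodes}

The next result explains why we have not proved the printed statement word for word.

\begin{proposition}\label{PropEx}
Theorem~\ref{ThmMain} becomes false after either or both of the following changes:
\begin{itemize}
\item[(a)] $\mu_{j,S}$ is replaced by the true conditional mean $\E(X_j\mid X_S)$ in Assumption~\ref{A4};
\item[(b)] the index $0$ is removed from $T$ in Assumptions~\ref{A1} and~\ref{A2}.
\end{itemize}
In each case, there is a fixed three-node model for which the changed hypotheses hold with probability tending to one as $n\to\infty$, while $\P(\widehat G=G)\to0$.
\end{proposition}

The proof is in Appendix~\ref{AppEx}. In case (a), a misspecified working mean has a larger second moment than the true rate, so that a wrong node receives a score below one. In case (b), the lasso cannot select the parent of a node while leaving out its sibling.

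\section{Future Works}\label{SecFuture}

Two questions remain. When $S$ misses a parent of $j$, the indegree gives no evident bound on $|T|$, and we do not know whether $C_\epsilon$ can be chosen independently of $K$. It would also be useful to modify the score so that a gap for the true conditional means suffices, since Proposition~\ref{PropEx} shows that it does not suffice for MRS.

\appendix

\section{Proof for Theorem~\ref{ThmMain}: Parents Recovery}\label{AppParents}

We may take $\epsilon<1$. Let the model be $K$-regular; the degenerate case of an infinite fourth moment is settled in Appendix~\ref{AppInf}. The first lemma is deterministic, and applies whether or not the regression is correctly specified.

\begin{lemma}\label{LemFit}
Fix a sample in $\A$, an admissible pair $(j,S)$ and $\delta\in(0,\alpha/10]$. Suppose that $4|T|L\lambda_j\le\delta\rmin$ and
\begin{equation}\label{eq:noise}
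\big|\En[(X_j-\mu)U]\big|\le\alpha\lambda_j/10\qquad\text{for all }U\in\{L\}\cup\{X_k:k\in S\}.
\end{equation}
Then the minimizer $\widehat\beta$ in~\eqref{eq:lasso} exists, is unique and vanishes outside $T$. Moreover,
\[
\|\widehat\beta-\beta^*\|_2\le4\sqrt{|T|}\,\lambda_j/\rmin,\qquad\text{and}\qquad e^{-\delta}\mu\le\widehat\mu\le e^{\delta}\mu\ \text{ at every observation.}
\]
\end{lemma}

For the second lemma, let $\F$ consist of the constant $L$, the variables $X_1,\dots,X_p$ and the working means. This family does not depend on the data, and $|\F|\le2p^K$.

\begin{lemma}\label{LemGram}
Let $w=2L^2\sqrt{K\log(2|\F|^2/\epsilon)/n}$. Outside an event of probability at most $\epsilon$, every sample in $\A$ satisfies
\begin{equation}\label{eq:gram}
\big|\En[UU']-\E[UU']\big|\le w\qquad\text{for all }U,U'\in\F .
\end{equation}
\end{lemma}

Fix $\delta\in(0,\alpha/10]$, to be chosen in Appendix~\ref{AppOrder}. If $C_\epsilon$ is large enough, then every admissible pair satisfies
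\begin{equation}\label{eq:small}
w\le\frac{L^2}{4\kappa}\le\frac{\alpha\lambda_j}{20}
\qquad\text{and}\qquad
\frac{4|T|L\lambda_j}{\rmin}\le\frac{K\rmin}{25\rmax L}\le\delta .
\end{equation}
The first inequality follows from $n>C_\epsilon\kappa^2\log p$. The second and third are the two sides of~\eqref{eq:window}, together with $|T|\le Kd$. The fourth holds because $L\ge\log n$ and $n>C_\epsilon(\rmax/\rmin^2)^2\log2$.

From now on, fix a sample in $\A$ that satisfies~\eqref{eq:gram}. By Lemma~\ref{LemGram}, it suffices to show that $\widehat G=G$ for this sample. By~\eqref{eq:normal} and~\eqref{eq:gram}, the left side of~\eqref{eq:noise} is at most $2w\le\alpha\lambda_j/10$. Hence, Lemma~\ref{LemFit} applies to every admissible pair.

Suppose that $\pa(j)\subseteq S$. By~\eqref{eq:one}, we have $T=\pa(j)\cup\{0\}$ and $\beta_k^*=\theta_{jk}$ for $k\in\pa(j)$. For each such $k$,
\[
|\widehat\beta_k-\theta_{jk}|\le4\sqrt{2d}\,\lambda_j/\rmin<|\theta_{jk}| .
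\]
Since $\widehat\beta$ vanishes outside $T$, the regression selects exactly $\pa(j)$.

\section{Proof for Theorem~\ref{ThmMain}: Ordering Recovery}\label{AppOrder}

Consider any admissible pair. We have $\En\mu=Q_{00}\ge\rmin$, and~\eqref{eq:small} gives $w\le\delta\rmin/80$. Hence, both $\E X_j^2$ and $\E[\mu+\mu^2]$ are at least
\[
\E X_j=\E\mu\ge\rmin-w\ge\rmin/2 .
\]
By~\eqref{eq:gram}, replacing $\E$ with $\En$ changes each of them by at most $2w$, and therefore by a factor in $[e^{-\delta},e^{\delta}]$. By Lemma~\ref{LemFit}, replacing $\mu$ with $\widehat\mu$ then changes the second by a factor in $[e^{-2\delta},e^{2\delta}]$. Thus,
\begin{equation}\label{eq:ratio}
e^{-4\delta}\,\Sc(j,S)\le\hSc(j,S)\le e^{4\delta}\,\Sc(j,S).
\end{equation}

Now choose $\delta=\min\{\alpha,\log(1+M_{\min})\}/10$. Suppose that the current set $S\ne V$ is an initial segment of an ordering, as it is at the start. Some remaining node has all its parents in $S$, and its score is at most $e^{4\delta}$ by~\eqref{eq:one}. Every node with a parent outside $S$ has a score of at least $e^{-4\delta}(1+M_{\min})\ge e^{6\delta}$, by Assumption~\ref{A4}. The algorithm therefore chooses a node $j$ with $\pa(j)\subseteq S$. It finds the parents of $j$ by Appendix~\ref{AppParents}, and $S\cup\{j\}$ is again an initial segment. By induction, $\widehat G=G$. \qed

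\section{Proof for Lemmas}\label{AppLemmas}

\subsection{Proof for Lemma~\ref{LemFit}}\label{AppFit}

\begin{proof}
Write $\lambda=\lambda_j$. For $u\in\R^T$, put $h=\langle u,X\rangle$ and $r=\mu(e^h-1-h)\ge0$.

\medskip\noindent\textbf{Step (1): the minimizer on $T$.}
Let $F(u)$ be the change in the penalized objective when $\beta^*$ is replaced by $\beta^*+u$. The loss changes by exactly $\En r-\En[(X_j-\mu)h]$, and the penalty falls by at most $\lambda\|u\|_1$. Hence, by~\eqref{eq:noise},
\begin{equation}\label{eq:basic}
F(u)\ge\En r-1.1\,\lambda\|u\|_1 .
\end{equation}
Let $b=4\sqrt{|T|}\,\lambda/\rmin$. If $\|u\|_2\le b$, then at every observation
\begin{equation}\label{eq:h}
|h|\le L\|u\|_1\le L\sqrt{|T|}\,b\le\delta\le1 ,
\end{equation}
and so $e^h-1-h\ge h^2/2+h^3/6\ge h^2/3$. On the sphere $\|u\|_2=b$, this gives
\[
\En r\ge\tfrac13u^\top Q_{TT}u\ge\tfrac13\rmin b^2\ge\tfrac43\lambda\|u\|_1,
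\]
so that $F(u)>0=F(0)$. The function $F$ is strictly convex, because $Q_{TT}$ is nonsingular. It therefore has a unique minimizer $u$, which lies inside the sphere. We fix this $u$. Since $F(u)\le0$, inequalities~\eqref{eq:basic} and~\eqref{eq:h} yield
\begin{equation}\label{eq:rem}
L\,\En r\le1.1\,\lambda\delta .
\end{equation}
The vector $\beta^*+u$ satisfies both bounds in the lemma. It remains to show that it is the only solution of~\eqref{eq:lasso}.

\medskip\noindent\textbf{Step (2): the other coordinates.}
Let $z=-\nabla\ell(\beta^*+u)$. Since $\mu e^h=\mu+\mu h+r$,
\[
z_k=\En[(X_j-\mu-\mu h-r)X_k].
\]
By optimality on $T$, the vector $z_T$ is a subgradient of the penalty on $\R^T$ at $\beta^*+u$. In particular, $z_0=0$ and $|z_k|\le\lambda$ for $k\in T$.

Fix $t\in S\setminus T$, and put $a=Q_{TT}^{-1}Q_{Tt}$ and $Y=X_t-\langle a,X\rangle$. By construction, $\En[\mu X_kY]=0$ for all $k\in T$. Hence, $\En[\mu hY]=0$, and
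\begin{equation}\label{eq:dual}
z_t=\sum_{k\in T}a_kz_k+\En[(X_j-\mu)Y]-\En[rY].
\end{equation}
The equation $\En[\mu Y]=0$ says that $a_0$ is a weighted sample average of $X_t-\sum_{k\ne0}a_kX_k$, so $|a_0|\le2L$. Thus, $Y$ is a linear combination of $L$ and the $X_k$, $k\in S$, whose coefficients have absolute values summing to at most $4$. In particular, $|Y|\le4L$ at every observation. Applying Assumption~\ref{A2}, \eqref{eq:noise} and~\eqref{eq:rem} to the three terms of~\eqref{eq:dual}, and using $r\ge0$, we obtain
\[
|z_t|\le(1-\alpha)\lambda+0.4\,\alpha\lambda+4.4\,\delta\lambda<\lambda .
\]
By the convexity of $\ell$ and the subgradient property of $z_T$, the objective at any $\beta$ exceeds its value at $\beta^*+u$ by at least $\sum_{t\in S\setminus T}(\lambda-|z_t|)|\beta_t|$. So $\beta^*+u$ is a minimizer, every minimizer vanishes outside $T$, and Step (1) gives uniqueness.
\end{proof}

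\subsection{Proof for Lemma~\ref{LemGram}}

\begin{proof}
Let $B$ be the event that all members of $\F$ are at most $L$ at a single observation, and let $q=1-\P(B)$. By Assumption~\ref{A3}, $\P(\A)\le e^{-nq}$. If $q>\log(1/\epsilon)/n$, we may take $\A$ itself as the exceptional event. Otherwise, H\"older's inequality gives
\[
0\le\E[UU']-\E[UU'\mathbf 1_B]\le(\E U^4)^{1/4}(\E U'^4)^{1/4}q^{1/2}\le L^2\sqrt{Kq}\le w/2 .
\]
Hoeffding's inequality~\cite{Hoe} states that an average of $n$ independent variables in $[0,c]$ differs from its mean by more than $s$ with probability at most $2e^{-2ns^2/c^2}$. We apply it to $UU'\mathbf 1_B$ with $c=L^2$ and $s=w/2$, for which this probability is at most $\epsilon/|\F|^2$. On $\A$, we have $\En[UU']=\En[UU'\mathbf 1_B]$, so a union bound over $U$ and $U'$ finishes the proof.
\end{proof}

\section{Models with an Infinite Fourth Moment}\label{AppInf}

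Suppose that some $X_j$ or $\mu_{j,S}$ has an infinite fourth moment. We show that $\P(\A)\to0$ as $n\to\infty$, so that Theorem~\ref{ThmMain} holds trivially for this model.

Some admissible pair has a positive slope $\beta^*_k$, since otherwise all working means, including the $g_j$, would be bounded. Choose such a pair with $|S|$ minimal. Then $g_l$ is bounded for every $l\in S$. Hence, the event that $X_k=m$ and all other coordinates of $X_S$ vanish has probability at least $c^{m+1}/m!$ for some $c>0$. For a suitable $m=O(\log\log n)$, we have $\mu_{j,S}\ge L$ on this event. Each observation therefore violates Assumption~\ref{A3} with probability $n^{-o(1)}$, and $\P(\A)\to0$. \qed

\section{Proof for Proposition~\ref{PropEx}}\label{AppEx}

\begin{proof}
In both examples, $X_1\sim\Poi(2)$ and $\phi=2^{-X_1}$, and all working means will be bounded. Then $\E e^{X_j}<\infty$, so Assumption~\ref{A3} holds with probability tending to one, by Markov's inequality and a union bound. By the law of large numbers, so does Assumption~\ref{A1} for suitable constants, with or without the intercept. We take the smallest allowed $\kappa$, so that $\lambda_j=\lambda\asymp\log^{-2}n$. The conditions on the signal strength and the sample size then hold for all large $n$, whatever $C_\epsilon$ is. Finally, the version of Assumption~\ref{A4} with true conditional means holds for some $M_{\min}>0$, because
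\[
\E X_j^2-\E\big[\E(X_j\mid X_S)+\E(X_j\mid X_S)^2\big]=\E\,\mathrm{Var}(g_j\mid X_S)>0
\qquad\text{when }\pa(j)\not\subseteq S .
\]

\medskip\noindent\textbf{(a)} Let $X_2\mid X_1\sim\Poi(\phi)$ and $X_3\mid X_1,X_2\sim\Poi(g_\tau)$, where $g_\tau=\phi e^{-\tau X_2}$. Write $\mu_\tau=\mu_{3,\{1\}}$, so that $\mu_0=\phi$. All exponential moments of $(X_1,X_2)$ are finite, and the Jacobian of~\eqref{eq:normal} in $\beta^*$ is nonsingular. By the implicit function theorem, the coefficients of $\mu_\tau$ are smooth near $\tau=0$. Its derivative at $\tau=0$ has the form $-\phi\psi$, where $\psi$ is an affine function of $X_1$. Differentiating~\eqref{eq:normal} and using $\E(X_2\mid X_1)=\phi$, we get
\[
\E[\phi(\phi-\psi)]=\E[\phi(\phi-\psi)X_1]=0 .
\]
Hence, $\E[\phi(\phi-\psi)\psi]=0$. Since $\phi$ is not affine in $X_1$,
\[
\frac{d}{d\tau}\big(\E\mu_\tau^2-\E g_\tau^2\big)\Big|_{\tau=0}=2\E[\phi^2(\phi-\psi)]=2\E[\phi(\phi-\psi)^2]>0 .
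\]
Fix $\tau>0$ so small that $\E\mu_\tau^2>\E g_\tau^2$ and the slope of $\mu_\tau$ is still negative. All working means are then bounded. Every admissible pair has $S\subseteq T$, so both versions of Assumption~\ref{A2} hold trivially. As $\E\mu_\tau=\E g_\tau$,
\[
\Sc(3,\{1\})=\frac{\E g_\tau+\E g_\tau^2}{\E\mu_\tau+\E\mu_\tau^2}<1=\Sc(2,\{1\}).
\]
The proof of~\eqref{eq:ratio} did not use Assumption~\ref{A4}, and it allows $\delta$ and $\epsilon$ to be arbitrarily small. Hence, $\hSc(3,\{1\})<\hSc(2,\{1\})$ with probability tending to one. On this event, the algorithm misses $(1,2,3)$, which is the only ordering of $G$.

\medskip\noindent\textbf{(b)} Given $X_1$, let $X_2$ and $X_3$ be independent $\Poi(5\phi)$ variables. Every working mean is a constant or $5\phi$, and equals the true conditional mean, so both versions of Assumption~\ref{A4} hold. Incoherence concerns only the pair $(3,\{1,2\})$, with $t=2$, and its mirror image $(2,\{1,3\})$.

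Reweight the law of $X$ in proportion to $\phi$. Then $X_1\sim\Poi(1)$, the mean of $X_2$ is $\nu=5e^{-1/2}\in(2,4)$, and the mean of $X_1X_2$ is $\nu/2$. Without the intercept, the incoherence coefficient $Q_{21}/Q_{11}$ tends to $\nu/4<1$, so the changed hypotheses hold. With the intercept, $a$ converges, and $a_1$ tends to the covariance of $X_1$ and $X_2$ divided by the variance of $X_1$. This limit is $-\nu/2<-1$.

We conclude by the usual necessity argument for incoherence (see~\cite{ZY}). If $\widehat G=G$, then the last regression is one of the two pairs above, say the first, and it selects only $X_1$. Its solution is then the minimizer in Step (1) of Appendix~\ref{AppFit}, and optimality gives $z_0=0$, $|z_1|=\lambda$ and $|z_2|\le\lambda$. Neither Step (1) nor the identity~\eqref{eq:dual} uses Assumption~\ref{A2}. By the central limit theorem, \eqref{eq:noise} holds with probability tending to one, and $\En[(X_3-\mu)Y]=O_P(n^{-1/2})=o_P(\lambda)$. Since $|Y|=O_P(L)$ uniformly over the sample, \eqref{eq:rem} with $\delta=8L\lambda/\rmin\to0$ gives $\En[rY]=o_P(\lambda)$. Thus, \eqref{eq:dual} yields $|z_2|=(\nu/2+o_P(1))\lambda$, which contradicts $|z_2|\le\lambda$ with probability tending to one.
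\end{proof}

\end{document}
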